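\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\U}{\mathcal{U}}
\newcommand{\Ugoal}{\mathcal{U}_{\mathrm{goal}}}
\newcommand{\Xfree}{X_{\mathrm{free}}}
\newcommand{\Xgoal}{X_{\mathrm{goal}}}
\newcommand{\xic}{x_{\mathrm{ic}}}
\newcommand{\NULL}{\mathtt{NULL}}
\newcommand{\Id}{\mathit{Id}}

\begin{document}

\title{A Short Proof of Resolution Completeness for\\
the Generalized Label Correcting Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Paden and Frazzoli that the cost
returned by the generalized label correcting (GLC) method converges to the
optimal cost. The free space and goal are open, the dynamics are bounded and
Lipschitz in the state, and the running cost is Lipschitz. Two conditions that
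the original proof uses tacitly, and without which the theorem is false, are
made explicit: the dynamics are continuous in the input, and cost does not
decrease along a trajectory. The proof treats each pruning step as a small jump
in a single curve, to which Gronwall's inequality is applied. It needs only that
the ratio of cell size to time step tend to zero, in place of the original
exponential scaling condition.
\end{abstract}

\section{Introduction}

A system with differential constraints can be planned for without a steering
function by growing a tree of trajectories forward from the initial state. To
keep the tree small, a trajectory is discarded when a better one ends nearby.
This idea underlies the planner of Barraquand and Latombe~\cite{BL}, Hybrid
$\mathrm{A}^*$~\cite{Dolgov}, and SST~\cite{SST}. Paden and Frazzoli~\cite{PF}
developed it into the GLC method. Their main theorem is that the cost of its
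output converges to the optimal cost as the resolution increases.

Their proof puts metrics on the spaces of signals and trajectories and imports
two theorems of Yershov and LaValle~\cite{YL}. Six lemmas on continuity,
density, clearance and pruning follow. These feed an argument by contradiction
in which a complete solution is rebuilt, with less clearance, each time one of
its ancestors is pruned. Paden's thesis~\cite{thesis} keeps this last argument
and carries an additive cost error through it.

This paper gives a direct proof. We apply the rounded inputs of an arbitrary
solution one at a time in the search tree, and whenever the next vertex has been
pruned we move to the label that pruned it. The states visited form one curve,
which obeys the dynamics except for at most one cell-sized jump per time step.
One integral inequality for this curve controls feasibility and cost, and it
covers the errors of rounding and of pruning together. No topology on signals or
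trajectories is needed, nor convergence of the discretized optimum. The only
other lemma is a few lines on rounding a signal.

Several ingredients are borrowed. The labels that we visit are essentially the
chain of pruning signals in~\cite{PF}. The closest other argument is that of Fu,
Solovey, Salzman and Alterovitz~\cite{Fu} for steerable needles. They first
approximate a solution by motion primitives, then show that replaying the
primitives in the pruned tree stays in a tunnel around this approximation, and
they use no cost threshold. Induction along a reference trajectory is also the
basis of the analysis of SST, where Moncton and Frew~\cite{MF} point out that a
retained vertex may have a history far from the reference. Deshpande and
How~\cite{DH} obtain finite-sample bounds under pruning for differentially flat
systems. Trajectories with discontinuities appear in Cheng's study of resolution
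completeness~\cite{Cheng}, and our estimate is the classical one for approximate
solutions of differential equations~\cite[Ch.~1]{CL}. The contribution here is
to reduce the analysis of the GLC method to that estimate.

Section~\ref{sec:glc} describes the method and states the theorem.
Section~\ref{sec:examples} gives examples concerning the hypotheses. The proof
is in Section~\ref{sec:analysis}, which does not depend on the examples and also
recovers the fixed-resolution bound of~\cite{PF}.

\section{The GLC Method}\label{sec:glc}

\subsection{Problem Formulation}

Let $\Omega\subset\mathbb{R}^m$ be a set of inputs of Euclidean norm at most
$u_{max}$. A \emph{signal} is a measurable map $u:[0,\tau(u)]\to\Omega$ with
duration $\tau(u)>0$, and $\U$ is the set of signals. The \emph{trajectory} $x$
and the \emph{cost} $J(u)$ of a signal are given by
\begin{equation}\label{eq:dyn}
x(t)=\xic+\int_0^t f(x(s),u(s))\,ds,\qquad
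J(u)=\int_0^{\tau(u)}g(x(s),u(s))\,ds .
\end{equation}
A signal is \emph{feasible} if its trajectory stays in
$\Xfree\subset\mathbb{R}^n$. The feasible signals whose trajectories end in
$\Xgoal\subset\mathbb{R}^n$ form the set $\Ugoal$. The optimal cost is
\[
c^*\coloneqq\inf_{u\in\Ugoal}J(u),\qquad \inf\emptyset=\infty .
\]
Failure is reported by the symbol $\NULL$, with $J(\NULL)=\infty$. An algorithm
with a resolution parameter $R\in\mathbb{N}$ and output in
$\Ugoal\cup\{\NULL\}$ is \emph{resolution complete} if the cost of its output
tends to $c^*$ as $R\to\infty$.

\paragraph{Assumptions.} The following are in force in
Sections~\ref{sec:glc} and~\ref{sec:analysis}.
\begin{enumerate}[label=\textbf{A-\arabic*},leftmargin=*]
\item $\Xfree$ and $\Xgoal$ are open.
\item On $\Xfree\times\Omega$, the function $f$ has norm at most $M$, is
$L_f$-Lipschitz in the state, and is continuous in the input.
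\item On $\Xfree\times\Omega$, the function $g$ is $L_g$-Lipschitz.
\item Along each feasible signal the accumulated cost
$t\mapsto\int_0^t g(x,u)\,ds$ is nondecreasing. This holds whenever $g\ge0$.
\end{enumerate}
By A-2 a trajectory exists and is unique up to the first instant at which it
lies outside $\Xfree$. Nothing after that instant will be used.

\begin{remark}\label{rem:assumptions}
The list printed in~\cite{PF} omits continuity in the input, and its fourth item
says only that $J>0$. The proof given there uses both conditions as stated
above. The first enters through the continuity of the map from signals to
trajectories, which is quoted from~\cite{YL}, where the system is Lipschitz. The
second is used to infer that a cheap solution which never enters the queue has a
pruned ancestor. Section~\ref{sec:examples} shows that the theorem is false if
either condition is weakened to its printed form.
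\end{remark}

\subsection{The Search Tree}

Fix $c>0$ and let $\Delta\coloneqq c/R$ be the time step. Let
$\Omega_R\subset\Omega$ be finite sets and $h(R)\in\mathbb{N}$ a horizon limit
such that, as $R\to\infty$,
\begin{equation}\label{eq:disc}
\gamma_R\coloneqq\sup_{\omega\in\Omega}\operatorname{dist}(\omega,\Omega_R)\to0
\qquad\text{and}\qquad R/h(R)\to0 .
\end{equation}
The finite set $\U_R$ consists of the signals made of fewer than $h(R)$ constant
pieces, each with duration $\Delta$ and a value in $\Omega_R$. The number of
pieces is the \emph{depth}. The \emph{children} of a signal are the members of
$\U_R$ obtained by appending one piece. Adjoining the empty signal $\Id$, which
has depth $0$, cost $0$ and terminal state $\xic$, makes $\U_R$ a rooted tree.

\subsection{Cells and the GLC Conditions}

Given $\eta(R)>0$, divide $\mathbb{R}^n$ into the cubical \emph{cells} on which
the coordinatewise floor $\lfloor\eta(R)x\rfloor$ is constant. Their diameter is
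$r\coloneqq\sqrt n/\eta(R)$. Given a threshold $\theta=\theta(R)\ge0$, write
$z\prec_R w$ for $z,w\in\U_R$ if
\begin{enumerate}[label=\textbf{GLC-\arabic*},leftmargin=*]
\item the trajectories of $z$ and $w$ end in the same cell,
\item $\tau(z)\le\tau(w)$,
\item $J(z)+\theta\le J(w)$.
\end{enumerate}
Our only requirement on the cells is that $r/\Delta\to0$, that is,
\begin{equation}\label{eq:scaling}
\lim_{R\to\infty}R/\eta(R)=0 .
\end{equation}

To compare with~\cite{PF}, put $E(t)\coloneqq\int_0^te^{L_fs}\,ds$, which is
$(e^{L_ft}-1)/L_f$ when $L_f>0$, and
\begin{equation}\label{eq:original}
\theta_0(R)\coloneqq rL_g\,E\big(h(R)/R\big),\qquad
\epsilon(R)\coloneqq rR\,E\big(h(R)/R\big).
\end{equation}
That paper takes $\theta=\theta_0(R)$ and requires $\epsilon(R)\to0$. This
requirement implies~\eqref{eq:scaling}, because $E(t)\ge t$ and
$h(R)/R\to\infty$.

\subsection{Algorithm Description}

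Algorithm~\ref{alg} keeps a queue $Q$ and a set $\Sigma$ of \emph{labels}, at
most one for each cell. The relation $\NULL\prec_R w$ is always false. This is
the algorithm of~\cite{PF} with two changes of presentation. The depth test is
part of the definition of a child, and the surviving children join $Q$ one at a
time rather than together after the inner loop.

\begin{algorithm}
\caption{The GLC method of Paden and Frazzoli}\label{alg}
\begin{algorithmic}[1]
\State $Q\gets\{\Id\}$, $\Sigma\gets\emptyset$
\While{$Q\neq\emptyset$}
  \State remove from $Q$ a signal $v$ of least cost \label{l:pop}
  \If{$v\in\Ugoal$} \Return $v$ \label{l:goal}
  \EndIf
  \For{each child $w$ of $v$} \label{l:expand}
    \State $z\gets$ the label of the cell where $w$ ends, or $\NULL$ if there is none
    \If{$w$ is feasible and not $z\prec_R w$} \label{l:test}
      \State $Q\gets Q\cup\{w\}$ \label{l:push}
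      \If{$J(w)<J(z)$} $\Sigma\gets(\Sigma\setminus\{z\})\cup\{w\}$
      \EndIf
    \EndIf
  \EndFor
\EndWhile
\State \Return $\NULL$
\end{algorithmic}
\end{algorithm}

Call a signal \emph{queued} if it belongs to $Q$ at some time during the run,
and \emph{expanded} if its children are examined in line~\ref{l:expand} at some
time. A signal other than the root enters $Q$ only when its parent is expanded,
so each signal enters at most once. The tree is finite, and hence the algorithm
terminates. Denote its output by $w_R$.

\begin{theorem}\label{thm:main}
Assume A-1 to A-4, \eqref{eq:disc} and \eqref{eq:scaling}. Then, for every $c>0$
and all thresholds $\theta(R)\ge0$,
\[
\lim_{R\to\infty}J(w_R)=c^* .
\]
In particular, the GLC method with $\theta=\theta_0(R)$ and $\epsilon(R)\to0$ is
resolution complete.
\end{theorem}

The last sentence is Theorem~1 of~\cite{PF}. Ties in line~\ref{l:pop} and the
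order of the children in line~\ref{l:expand} may be settled arbitrarily.

\section{Examples}\label{sec:examples}

The first two examples justify Remark~\ref{rem:assumptions}. Each satisfies the
assumptions as printed in~\cite{PF}, and fails however small the cells are. The
third shows that~\eqref{eq:scaling} cannot be weakened. In all three, $n=m=1$,
$\xic=0$, $\Xfree=(-1,\infty)$ and $\Xgoal=(1,\infty)$.

\paragraph{Dynamics discontinuous in the input:}
Let $\Omega=[0,1]$ and $g=1$, and let $f(x,u)$ be $1$ for irrational $u$ and $0$
for rational $u$. Then $c^*=1$. If the sets $\Omega_R$ consist of rationals, no
signal in $\U_R$ moves the state, and $w_R=\NULL$.

\paragraph{Positive cost that is not monotone:}
Let $\Omega=\{1\}$, $f=1$ and $g(x,u)=(1-x)e^{-x}$. A signal of duration $\tau$
costs $\tau e^{-\tau}>0$, so $c^*=0$. The tree is a path. The output is either
$\NULL$ or the first vertex with $\tau>1$, whose cost tends to $1/e$.

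\paragraph{Cells comparable to the time step:}
Suppose that $\eta(R)\le KR$ for some $K\ge1$ and infinitely many $R$. Let
$\Omega=\{1/(3cK)\}$, $f(x,u)=u$ and $g=1$, with $L_g=0$ and
$\theta=\theta_0=0$. Then $c^*=3cK$. For these $R$ the signals of depth one and
two end at $1/(3KR)$ and $2/(3KR)$, both in the cell $[0,1/\eta(R))$. The first
prunes the second, and $w_R=\NULL$.

\section{Analysis of the GLC Method}\label{sec:analysis}

We use Gronwall's inequality in the following form. If $\delta$ is bounded and
measurable on $[0,\sigma]$, and $A,B$ are constants, then
\begin{equation}\label{eq:gronwall}
\delta(t)\le A+Bt+L_f\!\int_0^t\!\delta\,ds\ \ \forall t
\quad\Longrightarrow\quad
\delta(t)\le Ae^{L_ft}+BE(t)\ \ \forall t .
\end{equation}
Indeed, $\phi(t)=\delta(t)-Ae^{L_ft}-BE(t)$ satisfies
$\phi(t)\le L_f\int_0^t\phi\,ds$, and iterating gives
$\phi(t)\le\sup|\phi|\,(L_ft)^j/j!\to0$.

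\subsection{Rounding a Signal}

\begin{lemma}\label{lem:round}
Let $u\in\U$ and $T_R\coloneqq\lfloor\tau(u)/\Delta\rfloor\Delta$.
Under~\eqref{eq:disc} there are signals $a_R\in\U_R$ of duration $T_R$, defined
for all large $R$, such that $a_R(t)\to u(t)$ for almost every
$t\in(0,\tau(u))$.
\end{lemma}

\begin{proof}
For large $R$ we have $1\le T_R/\Delta<h(R)$. On each time step in $[0,T_R]$,
let $\bar u_R$ be the mean of $u$ over that step, and let $a_R$ be a point of
$\Omega_R$ nearest to $\bar u_R$. Since $u(t)\in\Omega$, we have
$\|a_R(t)-\bar u_R(t)\|\le\|\bar u_R(t)-u(t)\|+\gamma_R$. So for fixed
$t\in(0,\tau(u))$ and large $R$,
\[
\|a_R(t)-u(t)\|\le\gamma_R+2\|\bar u_R(t)-u(t)\|
\le\gamma_R+\frac2\Delta\int_{t-\Delta}^{t+\Delta}\|u(s)-u(t)\|\,ds .
\]
Lebesgue's differentiation theorem~\cite[Theorem~7.7]{Rudin} states that, for
integrable $u$ and almost every $t$, the last term tends to zero with $\Delta$.
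\qed
\end{proof}

\subsection{Following a Solution through the Search}

Two properties of a run can be read from Algorithm~\ref{alg}. The first is the
usual one for best-first search~\cite{HNR}.
\begin{enumerate}[label=\textbf{Q-\arabic*},leftmargin=*]
\item \emph{If $v$ is queued but not expanded, then $J(w_R)\le J(v)$.} Such a
signal is either the output or is still in $Q$ when the output is selected in
line~\ref{l:pop}.
\item \emph{If $w$ is a feasible child of an expanded signal, then $w$ is
queued, or $z\prec_R w$ for a feasible queued signal $z\in\U_R$.} This is the
test in line~\ref{l:test}, since every label has passed through
line~\ref{l:push}.
\end{enumerate}

For $\rho>0$, let $\Ugoal^\rho$ be the set of signals $u$ whose trajectory $x$
satisfies $B_\rho(x(t))\subset\Xfree$ for all $t$ and
$B_\rho(x(\tau(u)))\subset\Xgoal$. Here $B_\rho$ denotes an open ball of radius
$\rho$.

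\begin{lemma}\label{lem:follow}
Let $u\in\Ugoal^\rho$ and $a\in\U_R$ have the same duration $T=N\Delta$. Let $x$
be the trajectory of $u$, and put
\[
\alpha\coloneqq\int_0^T\|f(x,a)-f(x,u)\|\,dt,\qquad
\beta\coloneqq\int_0^T|g(x,a)-g(x,u)|\,dt .
\]
If $\alpha e^{L_fT}+(r/\Delta)E(T)<\rho$, then
\begin{equation}\label{eq:bound}
J(w_R)\le J(u)+\beta+\alpha L_gE(T)+N\max\{0,\;rL_gE(T)-\theta\}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{The walk.} We walk through the tree, standing at time $k\Delta$ on a
queued signal $v_k$ of depth at most $k$. Start at $v_0=\Id$. Stop at $v_k$ if
$k=N$ or if $v_k$ is not expanded. Otherwise append the $(k+1)$st piece of $a$
to $v_k$. The result $w$ is a child of $v_k$, as its depth is at most
$k+1\le N<h(R)$. During the next $\Delta$ units of time, travel along the last
piece of the trajectory of $w$, and stop at once if it leaves $\Xfree$. If it
does not, then $w$ is feasible and Q-2 applies. Put $v_{k+1}=w$ if $w$ is
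queued, and otherwise \emph{jump} to a feasible queued signal
$v_{k+1}\prec_R w$. By GLC-2, the depth of $v_{k+1}$ is at most $k+1$.

Let $\sigma\le T$ be the time at which the walk stops. For $t\in[0,\sigma]$, let
$y(t)$ be its position in $\mathbb{R}^n$, taken after any jump at time $t$, and
let $p(t)$ be the number of jumps in $[0,t]$. The curve $y$ starts at $\xic$,
lies in $\Xfree$ for $t<\sigma$, and solves $\dot y=f(y,a)$ between jumps. By
GLC-1 each jump has length at most $r$. Subtracting~\eqref{eq:dyn} and using
$\|f(y,a)-f(x,a)\|\le L_f\|y-x\|$, we find that $\delta\coloneqq\|y-x\|$
satisfies
\begin{equation}\label{eq:key}
\delta(t)\le\alpha+r\,p(t)+L_f\int_0^t\delta\,ds,\qquad 0\le t\le\sigma .
\end{equation}

\emph{Where the walk stops.} Jumps occur only at positive multiples of $\Delta$,
so $p(t)\le t/\Delta$. Then \eqref{eq:gronwall} and \eqref{eq:key} give
\[
\delta(\sigma)\le\alpha e^{L_fT}+(r/\Delta)E(T)<\rho .
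\]
Hence $y(\sigma)\in\Xfree$, and the walk must have stopped at some $v_k$, with
$\sigma=k\Delta$. If $k<N$, it stopped because $v_k$ is not expanded. If $k=N$,
then $y(\sigma)\in\Xgoal$, so $v_k\in\Ugoal$, and by line~\ref{l:goal} $v_k$ is
again not expanded. In both cases Q-1 gives $J(w_R)\le J(v_k)$.

\emph{The cost.} Let $P\coloneqq p(\sigma)\le N$. Since $p(t)\le P$,
\eqref{eq:gronwall} and \eqref{eq:key} also give
$\delta(t)\le(\alpha+rP)e^{L_ft}$. Each step of the walk changes the cost of the
current signal by the integral of $g(y,a)$ over that step, and by GLC-3 each
jump lowers it by at least $\theta$. Using A-3 and then A-4,
\begin{align*}
J(v_k)&\le\int_0^\sigma g(y,a)\,dt-P\theta\\
&\le\int_0^\sigma g(x,u)\,dt+\beta+L_g\int_0^\sigma\delta\,dt-P\theta\\
&\le J(u)+\beta+(\alpha+rP)L_gE(T)-P\theta .
\end{align*}
As $0\le P\le N$, this proves~\eqref{eq:bound}.
\qed
\end{proof}

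The curve $y$ is in general not the trajectory of any signal. A label may have
reached its cell by a route far from $x$, and that route never enters the
estimate.

\subsection{The Fixed-Resolution Bound and Convergence}

Let $c_R^\rho$ be the least cost of a signal in $\U_R\cap\Ugoal^\rho$, or
$\infty$ if there is none. Taking $a=u$ in Lemma~\ref{lem:follow} gives
Theorem~2 of~\cite{PF}, whose dependence on $c$ is discussed in
Remark~\ref{rem:c}. Taking for $a$ the rounding of $u$ gives
Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:fixed}
Assume A-1 to A-4, fix $R$, and let $H\coloneqq h(R)\Delta$. If
$\theta\ge rL_gE(H)$ and $\rho\ge(r/\Delta)E(H)$, then $J(w_R)\le c_R^\rho$. In
particular, if $c\le1$ and $\theta=\theta_0(R)$, then
$J(w_R)\le c_R^{\epsilon(R)}$.
\end{theorem}

\begin{proof}
Let $a=u\in\U_R\cap\Ugoal^\rho$. Then $\alpha=\beta=0$, and $T<H$ gives
$E(T)<E(H)$. So Lemma~\ref{lem:follow} applies and \eqref{eq:bound} reads
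$J(w_R)\le J(u)$. For the last claim, note that $rL_gE(H)$ and
$(r/\Delta)E(H)=r\int_0^{h(R)}e^{L_fcs/R}\,ds$ are nondecreasing in $c$, and
that they equal $\theta_0(R)$ and $\epsilon(R)$ at $c=1$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The output lies in $\Ugoal\cup\{\NULL\}$, so $J(w_R)\ge c^*$. It therefore
suffices to show that $\limsup_RJ(w_R)\le J(u)$ for each $u\in\Ugoal$.

Let $x$ be the trajectory of $u$ and $\tau$ its duration. The image of $x$ is
compact, so by A-1 we have $u\in\Ugoal^{2\rho}$ for some $\rho>0$. Take $T_R$
and $a_R$ from Lemma~\ref{lem:round}, and let $u_R$ be the restriction of $u$ to
$[0,T_R]$. Since $x(T_R)\to x(\tau)$, we have $u_R\in\Ugoal^\rho$ for large $R$.
Also $J(u_R)\le J(u)$ by A-4.

Let $\alpha_R$ and $\beta_R$ be the integrals in Lemma~\ref{lem:follow} for the
pair $u_R,a_R$. Their integrands are bounded by $2M$ and $2L_gu_{max}$, and they
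tend to zero almost everywhere because $f$ and $g$ are continuous in the input.
Thus $\alpha_R,\beta_R\to0$ by dominated convergence. Moreover $r/\Delta\to0$
by~\eqref{eq:scaling}. So Lemma~\ref{lem:follow} applies for large $R$, and with
$T_R\le\tau$, $N\le\tau/\Delta$ and $\theta\ge0$ it gives
\[
J(w_R)\le J(u)+\beta_R+L_gE(\tau)\Big(\alpha_R+\tau\,\frac r\Delta\Big).
\]
The right side tends to $J(u)$.
\qed
\end{proof}

\begin{remark}\label{rem:c}
The bound $J(w_R)\le c_R^{\epsilon(R)}$ is stated in~\cite{PF} without mention
of $c$, but its proof bounds all durations by $h(R)/R$, which presumes $c\le1$.
For larger $c$ the constants must be rescaled, as in Theorem~\ref{thm:fixed}. To
see this, take $f(x,u)=x+u$, $g=1$, $L_f=1$, $L_g=0$, $\xic=0$,
$\Xfree=(-100,100)$, $\Xgoal=(30,70)$ and $\Omega=\Omega_R=\{0,1/198\}$. Let
$c=\ln100$, $R=1$, $\eta(1)=1$ and $h(1)=3$, so that $\theta_0(1)=0$ and
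$\epsilon(1)=e^3-1<20$. One step sends $x$ to $100x$ or to $100x+\frac12$. The
signal passing through $0,\frac12,50$ shows that $c_1^{\epsilon(1)}$ is finite.
If the input $0$ is examined first, however, the first child of the root prunes
its sibling and both of its own children, and the output is $\NULL$.
Theorem~\ref{thm:main} is unaffected, since its proof does not use
Theorem~\ref{thm:fixed}.
\end{remark}

\section{Conclusion}

Under A-1 to A-4, the resolution completeness of the GLC method follows from one
integral inequality for a curve with small jumps. Each GLC condition is used
once: the first bounds the length of a jump, the second keeps the walk within
the horizon, and the third ensures that a jump does not raise the cost. Errors
grow only over the duration of the solution being followed, and not over the
horizon of the search. This is why convergence requires no more of the cells
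than that they shrink faster than the time step.

\end{document}
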